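# Exact Sample Thresholds for the Likelihood Score of Partially Observed Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood scores are an attractive tool for discovering causal structure among latent variables, especially when samples are few and variables are many. In that regime, however, the likelihood can be unbounded, and a search that compares scores is then undefined. In this work, we determine the exact sample size at which the score becomes finite, for every linear Gaussian DAG with latent variables. We first find the closed convex hull of the model's precision matrices, and hence all linear inequalities that they satisfy. Both answers are given by trees that describe how latent variables can be cancelled from the structural equations. We then turn to the Generalized N Factor Models and the LGES algorithm of Dong et al. (2026). A chain of single latent variables needs two samples, whereas a chain of $P$ latent pairs needs $P+2$, and computing the threshold is NP-hard. On $n$ observed variables, LGES needs exactly $\lfloor n/2\rfloor+1$ samples. No other initial supergraph needs fewer, even if the true graph is promised to have threshold two.

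## 1 Introduction and Related Work

Causal relations among latent variables leave traces in the covariance of their observed effects. Constraint-based methods detect these traces by tetrad or rank tests (Silva et al., 2006; Dong et al., 2024). Score-based methods compare maximized likelihoods instead (Ng et al., 2024; Zhang et al., 2026).

Recently, Dong et al. (2026) brought the greedy search of Chickering (2002) to this setting. Their Latent variable Greedy Equivalence Search (LGES) starts from a supergraph of every Generalized N Factor Model (GNFM), and deletes edges as long as the score barely changes. Their guarantees are asymptotic, but their motivation is the weakness of statistical tests when there are few samples and many variables.

With fewer samples than variables, the sample covariance is singular and the score may be $+\infty$. The sample size at which this stops is the *maximum likelihood threshold*. For a fully observed DAG it is one plus the largest in-degree, so sparse graphs cause no difficulty. It is also known for unrestricted factor analysis (Robertson & Symons, 2007) and for path diagrams with correlated errors (Drton et al., 2019). Neither result covers causal structure among latent variables. This leaves a basic question: *how many samples does a search such as LGES need before its scores exist, and could sparsity or a better initial state lower that number?*

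The question has three parts. (i) What determines the threshold of a graph with latent variables? (ii) Is it small for sparse GNFMs? (iii) Can the initial state of LGES be improved? We answer them in Sections 3, 4.1 and 4.2. Our contributions are the following.

- For every partially observed linear causal model, we find the closed convex hull of its precision matrices (Theorem 1) and its exact threshold (Theorem 2). A logarithmic factor above the threshold, the score per variable is uniformly accurate, with no bounds on the parameters (Theorem 3).
- For GNFMs, we express the threshold through the graph of latent groups (Theorem 4). It can be linear in the number of variables at bounded degree, and it is NP-hard to compute (Corollaries 2 and 3).
- We show that the initial state of LGES has the smallest threshold of any supergraph of all GNFMs, or even of the simplest ones (Theorem 5).

## 2 Preliminaries

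### 2.1 Problem Setting

**Definition 1 (Partially Observed Linear Causal Model).** Let $\mathcal G$ be a DAG on $\mathbf V=\mathbf L\cup\mathbf X$, with $m\ge0$ latent variables $\mathbf L$ and $n\ge1$ observed variables $\mathbf X$. The variables satisfy
$$\mathbf V=F^{T}\mathbf V+\epsilon,\qquad \epsilon\sim\mathcal N(0,\Omega),$$
where $\Omega$ is positive diagonal and $f_{uv}=0$ unless $u\to v$ is an edge. We write $\mathcal K(\mathcal G)$ for the set of all resulting precision matrices $K=\Sigma_{\mathbf X}^{-1}$.

Edges may join any two variables, latent or observed. We write $\mathrm{Pa}$ and $\mathrm{Ch}$ for parents and children. The set $\mathcal K(\mathcal G)$ is closed under positive scaling. It depends only on the Markov equivalence class of $\mathcal G$, so our results also apply to the states of LGES, which are such classes.

### 2.2 Likelihood Score

Let $x_1,\dots,x_N\in\mathbb R^n$ be the data and $\hat\Sigma=\frac1N\sum_i x_ix_i^T$. Up to the factor $N/2$, the score of Dong et al. (2026) is $s(\mathcal G,\hat\Sigma)$, where
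$$s(\mathcal G,S)=\sup_{K\in\mathcal K(\mathcal G)}\ell(K,S),\qquad \ell(K,S)=\log\det K-\operatorname{tr}(KS).$$

The data are *in general position* if every set of at most $N$ columns of the $N\times n$ data matrix is linearly independent. This holds almost surely for independent samples from any distribution with a density. We take the mean to be zero; estimating it costs one more sample.

## 3 Threshold Theory for Partially Observed Causal Models

### 3.1 Cancellation Trees and Inequality Constraints

The likelihood diverges when the model can imitate an accidental linear relation in the data. Such a relation arises by combining structural equations so that all latent variables cancel. The next definition records how this can be done.

**Definition 2 (Cancellation Tree).** A cancellation tree of $\mathcal G$ is an undirected tree on a nonempty set $R\subseteq\mathbf V$, whose edges are labelled by distinct latent variables, such that:

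1. every latent $u\in R$ labels an edge, and this edge joins $u$ to a child of $u$;
2. an edge with label $u\notin R$ joins two children of $u$.

Its *footprint* is $\mathbf X\cap(R\cup\mathrm{Pa}(R))$. We write $\tau(\mathcal G)$ for the largest size of a footprint.

For example, take latent pairs $\{A_1,A_2\}\to\{B_1,B_2\}\to\{C_1,C_2\}$, with observed children $a_i$, $b_i$ and $c_i$ respectively. The following edges form a cancellation tree.

| Label | $A_1$ | $A_2$ | $B_1$ | $B_2$ | $C_1$ | $C_2$ |
|---|---|---|---|---|---|---|
| Ends | $a_1,B_1$ | $a_2,B_1$ | $B_1,C_1$ | $b_1,C_1$ | $C_1,c_1$ | $c_2,c_1$ |

As the noise of its seven vertices vanishes, the model can approach
$$a_1=A_1,\quad a_2=A_2,\quad b_1=B_2,\quad c_2=C_2,$$
$$B_1=A_1+A_2,\quad C_1=B_1+B_2,\quad c_1=C_1+C_2.$$
This gives the single relation $c_1=a_1+a_2+b_1+c_2$. It involves five observed variables, although no variable has more than two parents.

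Our first result says that such relations generate the closed convex hull of the model. All proofs are in Appendix B.

**Theorem 1 (Convex Hull of the Precision Matrices).** For every $\mathcal G$, the closed convex hull of $\mathcal K(\mathcal G)$ is
$$\mathcal C(\mathcal G)=\Big\{\text{finite sums }\textstyle\sum_j w_jw_j^T:\ \text{each } w_j\in\mathbb R^n\text{ is supported in a footprint}\Big\}.$$
Consequently, a symmetric matrix $Q$ satisfies $\operatorname{tr}(QK)\ge0$ for all $K\in\mathcal K(\mathcal G)$ if and only if $Q_{A,A}\succeq0$ for every footprint $A$.

One consequence is an inequality that is easy to evaluate. Let $\lambda(K)$ be the largest eigenvalue of $K$ after rescaling it to have unit diagonal.

**Corollary 1 (Spectral Constraint).** We have $\sup_{K\in\mathcal K(\mathcal G)}\lambda(K)=\tau(\mathcal G)$. Moreover, for a nonempty open set of parameters of $\mathcal G$, every graph $\mathcal H$ that can generate the same observed distribution has $\tau(\mathcal H)\ge\tau(\mathcal G)$.

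### 3.2 Exact Threshold and Uniform Accuracy

We can now state the main result of this section.

**Theorem 2 (Exact Threshold).** For every $\mathcal G$ and all data in general position,
$$s(\mathcal G,\hat\Sigma)<\infty\quad\Longleftrightarrow\quad N\ge\tau(\mathcal G).$$
When the score is finite, it is attained at a positive definite matrix in the closure of $\mathcal K(\mathcal G)$.

**Remark 1.** The formula agrees with the known cases.

- Without latent variables, cancellation trees are single vertices, so $\tau$ is one plus the largest in-degree.
- With $k<n$ unrestricted factors, any $k+1$ observed variables can be joined into a tree, and $\tau=k+1$.
- If each latent variable is a root with two observed children, the maximal footprints come from the confounded components together with their observed parents. This is the formula of Drton et al. (2019) for the corresponding acyclic path diagram.

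A finite score could still be badly overfitted. The same number $\tau$ controls this too.

**Theorem 3 (Uniform Accuracy).** Let the data be independent samples from $\mathcal N(0,\Sigma^*)$, for any $\Sigma^*\succ0$. Let $t\in\{1,\dots,n\}$ and $\alpha\in(0,1)$, and suppose that
$$\rho:=\frac{\sqrt t+\sqrt{2t\log n+2\log(2/\alpha)}}{\sqrt N}\le\frac12 .$$
With probability at least $1-\alpha$, the following hold for all graphs with $\tau(\mathcal G)\le t$ at once.

1. $|s(\mathcal G,\hat\Sigma)-s(\mathcal G,\Sigma^*)|\le4n\rho$.
2. Every maximizer $\hat K$ in the closure of $\mathcal K(\mathcal G)$ satisfies $D(\hat K)\le\inf_{K\in\mathcal K(\mathcal G)}D(K)+4n\rho$, where $D(K)=\mathrm{KL}\big(\mathcal N(0,\Sigma^*)\,\|\,\mathcal N(0,K^{-1})\big)$.

**Remark 2.** The error of the score per variable is thus infinite for $N<\tau$ and small for $N\gg\tau\log n$. The number of latent variables and the conditioning of $\Sigma^*$ do not enter, and the graph may be misspecified.

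## 4 Thresholds for Score-Based Greedy Search

### 4.1 Generalized N Factor Models

**Definition 3 (GNFM; Dong et al., 2026).** In a GNFM, each observed variable has no children and at least one latent parent. The latent variables are partitioned into groups. Members of a group are mutually nonadjacent and have the same parents and the same children. A group of size $k$ has at least $2k$ *pure children*, which are observed variables whose parent set is exactly that group.

Call the other observed variables *mixed*. The *group graph* $\bar{\mathcal G}$ has a node for each group and each mixed variable, with the arcs inherited from $\mathcal G$. Let $k_p$ be the size of node $p$, so $k_p=1$ for a mixed variable.

**Definition 4 (Admissible Subtree).** Let $U$ be a subgraph of $\bar{\mathcal G}$ whose skeleton is a tree. Its *roots* are its nodes with no parent in $U$, and $r(U)$ is their number. We call $U$ admissible if each root $p$ has at most $k_p+1$ children in $U$, and each other node $p$ has at most $k_p$.

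**Theorem 4 (Threshold of a GNFM).** For every GNFM,
$$\tau(\mathcal G)=1+\max_{U\text{ admissible}}\Big[r(U)+\sum_{p\in U}(k_p-1)\Big].$$

**Corollary 2 (Sparsity Does Not Control the Threshold).** Let $\mathcal G$ be a GNFM.

1. $\tau(\mathcal G)=2$ if and only if all groups are singletons and no node of $\bar{\mathcal G}$ has two parents.
2. If $\pi$ is a path in the skeleton of $\bar{\mathcal G}$ with $c$ colliders, then $\tau(\mathcal G)\ge2+c+\sum_{p\in\pi}(k_p-1)$. Equality holds if $\bar{\mathcal G}$ is that path.

**Remark 3.** Consider a directed chain of $P$ groups of size $k$, each with $2k$ pure children. Its threshold is
$$P(k-1)+2=\Big(1-\frac1k\Big)\frac n2+2 .$$
If the latent variables were observed, $k+1$ samples would suffice for any $P$. Colliders and groups of size at least two therefore have a cost that accumulates across the graph.

This accumulation also makes the threshold hard to compute.

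**Corollary 3 (Hardness).** Given $\mathcal G$ and $N$, deciding whether $\tau(\mathcal G)>N$ is NP-complete. This holds even for GNFMs with singleton groups, three pure children per group, no mixed variables, in-degree at most 2 and out-degree at most 6. For these graphs, deciding whether the score is infinite is NP-hard, even for integer data in general position.

### 4.2 Optimality of the Initial State

The initial state $\mathcal S_{\rm init}$ of LGES has $\lfloor n/2\rfloor$ mutually adjacent latent variables, each a parent of every observed variable. One might hope that a sparser supergraph would need fewer samples, at least when the truth is known to be simple.

For $1\le q\le n/2$, let $\mathbb P_{n,q}$ consist of the graphs in which $\mathbf X$ is partitioned into $q$ blocks of size at least two, each block has its own latent parent, and there are no other edges. These are GNFMs of threshold two.

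**Theorem 5 (Optimality of the Initial State).** Let $n\ge2$.

1. If a DAG $\mathcal H$ contains every graph of $\mathbb P_{n,q}$ as a subgraph, up to renaming latent variables, then $\tau(\mathcal H)\ge q+1$.
2. We have $\tau(\mathcal S_{\rm init})=\lfloor n/2\rfloor+1$. For data in general position, all scores evaluated by LGES are finite if and only if $N\ge\lfloor n/2\rfloor+1$.

**Remark 4.** Taking $q=\lfloor n/2\rfloor$ shows that no fixed supergraph improves on $\mathcal S_{\rm init}$, whatever its number of latent variables and however they are connected. To work with $N\le n/2$, a deletion search must choose its initial state from the data or change the score.

One such change is to replace $\hat\Sigma$ by $\hat\Sigma+\eta I$ with $\eta>0$, which makes every score finite. In a GNFM, the matrix $\Sigma^*+\eta I$ is generated by the same graph and the same coefficients as $\Sigma^*$, so the target structure is unchanged.

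## 5 Conclusion

Cancellation trees determine the linear inequalities on the precision matrix of a partially observed linear causal model, and the sample size at which its score is finite. For GNFMs this threshold is a global and computationally hard property of the group graph. For LGES it is $\lfloor n/2\rfloor+1$, the least possible for a search that starts from a fixed supergraph.

## A Detailed Discussion about Related Work

**Maximum likelihood thresholds.** Gross & Sullivant (2018) study the threshold of undirected graphs. The closest work to ours is Drton et al. (2019). They allow feedback loops, which we do not, and represent confounding by correlated errors. Their threshold is read off from connected components and is easy to compute. An explicit latent variable may have many children but can label only one edge of a tree, and this choice is the source of Corollary 3. Proving divergence by approaching a singular covariance whose range contains the data is the usual method in this literature.

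**Inequality constraints.** Drton & Yu (2010) and Kela et al. (2020) decompose the *covariance* of a model with independent latent causes into sparse positive semidefinite terms. Shiers et al. (2016) describe the inequalities of latent trees. Theorem 1 concerns the *precision* matrix and allows any latent structure. In the language of Boman et al. (2005), it shows that $\tau(\mathcal G)$ is the largest factor width of a matrix in $\mathcal K(\mathcal G)$.

**Proof techniques.** The determinantal expansion of least squares in Lemma 1 is classical; see Ben-Tal & Teboulle (1990). Choosing one pair from each hyperedge to form a tree is the idea behind hypergraphic matroids (Lorea, 1975; Frank et al., 2003).

**Initial states.** Zhang et al. (2026) replace the complete initial graph by a screened one, for computational reasons and with a known loading pattern. Theorem 5 gives a statistical reason to choose the initial state from the data.

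## B Proofs

### B.1 Two Lemmas

**Lemma 1 (Decomposition).** $\mathcal K(\mathcal G)\subseteq\mathcal C(\mathcal G)$.

*Proof.* Let $M=\Omega^{-1/2}(I-F^T)$, so that $\mathbf V$ has precision $M^TM$. The diagonal of $M$ is nonzero, row $v$ is supported on $\{v\}\cup\mathrm{Pa}(v)$, and column $u$ is supported on $\{u\}\cup\mathrm{Ch}(u)$. Let $B$ and $C$ consist of the latent and the observed columns of $M$, respectively. The matrix $B$ has rank $m$.

*Step 1: a sum of squares.* The Schur complement formula, the Gram determinant formula for a distance, and the Cauchy–Binet formula give
$$x^TKx=\min_{z}\|Bz+Cx\|^2=\frac{\det\big([B,Cx]^T[B,Cx]\big)}{\det(B^TB)}=\sum_{|I|=m+1}\frac{\det\big([B,Cx]_I\big)^2}{\det(B^TB)},$$
where $I$ ranges over sets of rows. Expanding along the last column gives $\det([B,b]_I)=y_I^Tb$ for all $b$. Here $y_I$ is supported in $I$ and consists of the signed maximal minors of $B_I$. In particular $y_I^TB=0$.

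Thus $K$ is a positive combination of the matrices $w_Iw_I^T$, with $w_I=C^Ty_I$. Fix $I$ with $y=y_I\neq0$, and let $R$ be the support of $y$. Then $w_I$ is supported in $\mathbf X\cap(R\cup\mathrm{Pa}(R))$. It remains to build a cancellation tree on $R$.

*Step 2: a basis.* Since $y\ne0$, the matrix $B_I$ has rank $m$, so $y$ spans its left kernel. Hence $B_R$ has rank $|R|-1$. For each latent $u$, define $c_u\in\mathbb R^R$ by $c_u(v)=y_vM_{vu}$. These vectors have coordinate sum zero and span a space of dimension $|R|-1$.

The vectors $c_u$ with $u\in R\cap\mathbf L$ are independent. Indeed, in a topological order, their coordinates in $R\cap\mathbf L$ form a triangular matrix with nonzero diagonal. Extend them to a basis $(c_u)_{u\in J}$, where $R\cap\mathbf L\subseteq J\subseteq\mathbf L$ and $|J|=|R|-1$.

*Step 3: the tree.* Because its coordinates sum to zero, each $c_u$ is a linear combination of differences of unit vectors. For $u\in R$, use the differences $e_v-e_u$ with $v\in\mathrm{Ch}(u)\cap R$. For $u\notin R$, use $e_v-e_{v'}$ with $v,v'\in\mathrm{Ch}(u)\cap R$.

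Expand $\bigwedge_{u\in J}c_u\ne0$ by multilinearity. Some term is nonzero, so we can choose one difference for each $u\in J$ such that the chosen differences are independent. The corresponding $|R|-1$ edges contain no cycle, so they form a spanning tree of $R$. Labelled by $J$, this tree satisfies Definition 2. ∎

**Lemma 2 (Realization).** Let $A$ be a footprint, and let $w\in\mathbb R^n$ have support exactly $A$. There are matrices $\Sigma_0,\Sigma_1\succeq0$ such that $\ker\Sigma_0=\mathbb Rw\neq0$ and $\mathcal G$ generates the covariance $\Sigma_0+\varepsilon\Sigma_1$ for every $\varepsilon>0$.

*Proof.* Take a cancellation tree on $R$ with footprint $A$. Every latent vertex of $R$ has a child in $R$. By acyclicity $R$ contains an observed vertex, so $w\ne0$.

Define $y\in\mathbb R^{\mathbf V}$ by $y_v=w_v$ on $R\cap\mathbf X$, by $y_v=1$ on $R\cap\mathbf L$, and by $y_v=0$ outside $R$. Choose $F$ as follows, with all other entries zero.

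- If $u\in R$ labels the edge $\{u,v\}$, put $f_{uv}=y_u/y_v$.
- If $u\notin R$ labels the edge $\{v,v'\}$, put $f_{uv}=1/y_v$ and $f_{uv'}=-1/y_{v'}$.
- For each $a\in A\setminus R$, choose a child $v\in R$ of $a$ and put $f_{av}=-w_a/y_v$.

Then $(I-F)y=(0,w)$, with the latent coordinates listed first. Give noise variance $\varepsilon$ to the vertices in $R$ and variance 1 to all others. The observed covariance is $\Sigma_0+\varepsilon\Sigma_1$, where $\Sigma_0$ is the contribution of the noise outside $R$.

For $z\in\mathbb R^n$, put $y'=(I-F)^{-1}(0,z)$. Then $z^T\mathbf X=y'^T\epsilon$, so $z\in\ker\Sigma_0$ if and only if $y'$ vanishes outside $R$. This holds for $z=w$.

Conversely, suppose that $y'$ vanishes outside $R$. For each label $u$, the equation $((I-F)y')_u=0$ says that $y'_v/y_v$ has the same value at both ends of the edge labelled $u$. The tree is connected, so $y'$ is a multiple of $y$, and $z$ is a multiple of $w$. ∎

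### B.2 Proof of Theorem 1

The set $\mathcal C(\mathcal G)$ is a finite sum of closed convex cones of positive semidefinite matrices, one for each footprint. It is closed, because the trace of a sum bounds every summand. By Lemma 1, it contains the closed convex hull of $\mathcal K(\mathcal G)$.

For the converse, take $w,\Sigma_0,\Sigma_1$ as in Lemma 2. We have $w^T\Sigma_1w>0$, since $\Sigma_0+\Sigma_1\succ0$. Block inversion with respect to $\mathbb Rw\oplus w^\perp$ gives
$$\varepsilon(\Sigma_0+\varepsilon\Sigma_1)^{-1}\longrightarrow\frac{ww^T}{w^T\Sigma_1w}\qquad(\varepsilon\to0).\tag{1}$$
Since $\mathcal K(\mathcal G)$ is closed under positive scaling, $ww^T$ lies in its closure. Taking limits, the same holds for every $w$ supported within a footprint. These matrices generate $\mathcal C(\mathcal G)$.

The statement about $Q$ follows from $\operatorname{tr}(Qww^T)=w^TQw$. ∎

### B.3 Proof of Corollary 1

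Write $\tau=\tau(\mathcal G)$. If $w$ has at most $\tau$ nonzero entries, then $(w^Tz)^2\le\tau\sum_iw_i^2z_i^2$ for all $z$. Lemma 1 therefore gives $K\preceq\tau\operatorname{diag}(K)$, that is, $\lambda(K)\le\tau$.

Now let $w$ be the indicator vector of a largest footprint. Along the sequence (1),
$$\lambda(K)\ge\frac{w^TKw}{w^T\operatorname{diag}(K)w}\longrightarrow\frac{\tau^2}{\tau}=\tau .$$
So the supremum is $\tau$, and the parameters with $\lambda(K)>\tau-1$ form a nonempty open set. If such a $K$ lies in $\mathcal K(\mathcal H)$, then $\tau(\mathcal H)\ge\lambda(K)>\tau-1$. ∎

### B.4 Proof of Theorem 2

*Suppose that $N\ge\tau(\mathcal G)$.* By general position, $\hat\Sigma_{A,A}\succ0$ for every footprint $A$. Let $\mu>0$ be the least eigenvalue among these finitely many matrices. Lemma 1 gives $\operatorname{tr}(K\hat\Sigma)\ge\mu\operatorname{tr}K$ on $\mathcal K(\mathcal G)$. If $\kappa_1,\dots,\kappa_n$ are the eigenvalues of $K$, then
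$$\ell(K,\hat\Sigma)\le\sum_i(\log\kappa_i-\mu\kappa_i).$$
Each term is bounded above, and tends to $-\infty$ as $\kappa_i$ tends to $0$ or $\infty$. So the score is finite. A maximizing sequence stays in a compact set of positive definite matrices, which gives attainment.

*Suppose that $N<\tau(\mathcal G)$.* Take a footprint $A$ with $|A|>N$. Let $W$ be the space of vectors supported in $A$ and orthogonal to all samples. By general position, any $N+1$ elements of $A$ form the exact support of a vector in $W$. Hence no coordinate in $A$ vanishes identically on $W$, and some $w\in W$ has support exactly $A$.

Apply Lemma 2 to $w$, and put $\Sigma(\varepsilon)=\Sigma_0+\varepsilon\Sigma_1$. Each sample lies in $w^\perp$, the range of $\Sigma_0$, say $x_i=\Sigma_0z_i$. Therefore
$$x_i^T\Sigma(\varepsilon)^{-1}x_i=\max_z\big(2z^Tx_i-z^T\Sigma(\varepsilon)z\big)\le\max_z\big(2z^T\Sigma_0z_i-z^T\Sigma_0z\big)=z_i^T\Sigma_0z_i .$$
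The trace term thus stays bounded as $\varepsilon\to0$, while $\det\Sigma(\varepsilon)\to0$. The score is $+\infty$. ∎

### B.5 Proof of Theorem 3

We use the following bound (Davidson & Szarek, 2001, Theorem II.13). For $N\ge t$, with probability at least $1-2e^{-h^2/2}$, all singular values of an $N\times t$ standard Gaussian matrix lie within $\sqrt t+h$ of $\sqrt N$.

Apply it to the whitened data on each of the at most $n^t$ sets of $t$ variables, with $h^2=2t\log n+2\log(2/\alpha)$. With probability at least $1-\alpha$, every $w$ with at most $t$ nonzero entries satisfies
$$(1-\rho)^2w^T\Sigma^*w\le w^T\hat\Sigma w\le(1+\rho)^2w^T\Sigma^*w .$$
Work on this event, and let $\tau(\mathcal G)\le t$. By Lemma 1, every $K$ in the closure of $\mathcal K(\mathcal G)$ satisfies
$$(1-\rho)^2\operatorname{tr}(K\Sigma^*)\le\operatorname{tr}(K\hat\Sigma)\le(1+\rho)^2\operatorname{tr}(K\Sigma^*).\tag{2}$$
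Rescaling $K$ shows that $s(\mathcal G,cS)=s(\mathcal G,S)-n\log c$. Hence
$$-2n\rho\le-2n\log(1+\rho)\le s(\mathcal G,\hat\Sigma)-s(\mathcal G,\Sigma^*)\le-2n\log(1-\rho)\le4n\rho,$$
which proves part 1.

Optimality of $\hat K$ under scaling gives $\operatorname{tr}(\hat K\hat\Sigma)=n$. Using (2) and the bound $(1-\rho)^{-2}\le1+6\rho$ for $\rho\le\frac12$, we get
$$\ell(\hat K,\Sigma^*)=s(\mathcal G,\hat\Sigma)+n-\operatorname{tr}(\hat K\Sigma^*)\ge s(\mathcal G,\Sigma^*)-8n\rho .$$
Part 2 follows, since $D(K)$ equals $-\frac12\ell(K,\Sigma^*)$ plus a constant. ∎

### B.6 Proof of Theorem 4

Observed variables have no children, so the footprint of a tree is its set of observed vertices. Put $\operatorname{val}(U)=1+r(U)+\sum_{p\in U}(k_p-1)$. Mixed nodes contribute zero to the sum.

*Lower bound.* Let $U$ be admissible. A single mixed node has value 2, which is at most the value of a single group, so we may exclude that case. All roots of $U$ are then groups. Let $\mathcal P$ be the set of groups in $U$. We transform $U$ in three steps, each of which yields a tree.

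1. Replace each $p\in\mathcal P$ by a new vertex $p^*$ that carries its outgoing arcs. If $p$ is not a root, also choose a member $v_p$ of the group, attach the incoming arcs to $v_p$, and join $v_p$ to $p^*$.
2. By admissibility, $p^*$ has at most $k_p+1$ neighbours. Attach pure children of $p$ to it until it has exactly $k_p+1$. There are enough, since $2k_p\ge k_p+1$.
3. Delete $p^*$ and join its neighbours by a path, starting at $v_p$ if $p$ is not a root. Label the $k_p$ edges by the members of $p$, giving the first edge the label $v_p$ when $v_p$ exists.

The result is a cancellation tree. It has $1+\sum_{p\in\mathcal P}k_p$ vertices, of which $|\mathcal P|-r(U)$ are latent. Its footprint therefore has size $\operatorname{val}(U)$.

*Upper bound.* Take a cancellation tree with at least two observed vertices, and colour each edge by the group of its label. Merge the vertices lying in each group $p$ into one vertex, also called $p$. Let $T$ be a spanning tree of the resulting connected multigraph.

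The tree $T$ has the same observed vertices as before, and it uses colour $p$ at most $k_p$ times. Each end of an edge of colour $p$ is $p$ itself, a child of $p$ in $\bar{\mathcal G}$, or a pure child of $p$.

Next, rewire the colours one at a time. Deleting the $j\ge1$ edges of colour $p$ leaves $j+1$ components, each containing an end of a deleted edge. Choose one such end in each component, except that we choose $p$ itself in its component if $p$ is a vertex. Join the chosen vertices by a path of colour $p$. This gives a tree again and leaves the other colours unchanged.

Now colour $p$ forms a path on a set $E_p$ of size at most $k_p+1$, and $p\in E_p$ whenever $p$ is a vertex of $T$. If a group $p$ is a vertex but not a colour, put $E_p=\{p\}$. Let $\mathcal P$ be the set of groups that occur as vertices or colours.

Replace the path on each $E_p$ by a star with a new centre $p^*$. Pure children are leaves of the resulting tree; delete them. Contract each edge $pp^*$ that is present, and rename $p^*$ as $p$. We obtain a subtree $U$ of $\bar{\mathcal G}$ whose groups are $\mathcal P$, and in which the children of $p$ lie in $E_p\setminus\{p\}$.

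A group that is not a root of $U$ is a vertex of $T$, so it belongs to its own set $E_p$. This shows that $U$ is admissible. It also shows that at least $|\mathcal P|-r(U)$ vertices of $T$ are groups. Since $T$ has at most $1+\sum_{p\in\mathcal P}k_p$ vertices, at most $\operatorname{val}(U)$ of them are observed. ∎

### B.7 Proof of Corollary 2

Every path is admissible, and a path with $c$ colliders has $c+1$ roots. Theorem 4 gives the inequality in part 2. Passing to a subpath cannot increase the value, which gives the equality case.

For part 1, a group of size at least two, or a node with two parents, yields a path of value at least 3. If there is neither, every subtree has exactly one root and has value 2. ∎

### B.8 Proof of Corollary 3

A cancellation tree certifies that $\tau(\mathcal G)>N$, so the problem is in NP. We reduce from Hamiltonian path in graphs of maximum degree three, which is NP-complete (Garey & Johnson, 1979, problem GT39).

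Given such a graph $\Gamma$, create a latent variable $L_u$ for each vertex $u$ and a latent variable $L_e$ for each edge $e$. Add $L_u\to L_e$ whenever $u\in e$, and give every latent variable three pure children. This GNFM $\mathcal G$ has the stated form.

In an admissible subtree, each $L_u$ is a root with at most two children, and each $L_e$ has degree at most two. So the subtree is a path. Unless it is a single $L_e$, its roots are the successive vertices of a path in $\Gamma$, and every path of $\Gamma$ arises in this way. By Theorem 4,
$$\tau(\mathcal G)=1+\text{the largest number of vertices on a path of }\Gamma .$$
Let $N$ be the number of vertices of $\Gamma$. Then $\tau(\mathcal G)>N$ if and only if $\Gamma$ has a Hamiltonian path.

Finally, the Vandermonde data matrix $(j^{\,i-1})_{i\le N,\,j\le n}$ has polynomial bit size and is in general position. By Theorem 2, its score is infinite exactly when $\tau(\mathcal G)>N$. ∎

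### B.9 Proof of Theorem 5

For part 1, we grow a cancellation tree of $\mathcal H$ on observed vertices only, starting from a single vertex. Suppose that its vertex set $R$ has size $j\le q$.

Since $n\ge2q$, we can pair the elements of $R$ with $j$ distinct observed variables outside $R$, and form $q-j$ further pairs from the remaining variables. Adding any leftover variables to one pair gives a graph in $\mathbb P_{n,q}$.

As $\mathcal H$ contains this graph, it has $j$ distinct latent variables, each with a child in $R$ and an observed child outside $R$. The tree has only $j-1$ labels, so one of these variables is unused. Use it to attach a new observed vertex. Repeating this gives a tree on $q+1$ observed vertices, so $\tau(\mathcal H)\ge q+1$.

For part 2, part 1 gives $\tau(\mathcal S_{\rm init})\ge\lfloor n/2\rfloor+1$. In every state of LGES, the observed variables have no children and there are at most $\lfloor n/2\rfloor$ latent variables. A cancellation tree then has at most $\lfloor n/2\rfloor+1$ vertices, and its footprint consists of some of them. So every state has threshold at most $\lfloor n/2\rfloor+1$, with equality for the initial state. Theorem 2 completes the proof. ∎

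## C Limitations

Our lower bounds concern the unregularized score. They do not say that structure recovery by other means is impossible below the threshold. Theorem 3 controls the error per variable, which is too coarse to certify a single edge deletion.

Theorem 5 assumes that the initial state contains each candidate as a subgraph, as in the design of LGES. We do not know whether the same bound holds if it is only required to generate all distributions of the graphs in $\mathbb P_{n,q}$.
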